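\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\done}{\hfill$\square$}
\begin{document}
\title{Random Midpoint Displacement: \\ the scaling law of the error and its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimators of the Hurst exponent $H$ are often tested on signals made by Random Midpoint Displacement (RMD), which draws each new value from a few earlier ones. We determine how accurate any such generator can be. Let $H\neq 1/2$, and let each of $N$ values be drawn from at most $m\le\sqrt N$ earlier ones, in any order and by any rule. The relative entropy between fractional Brownian motion and the output is then at least of order $Nm^{-3-4H}$. The midpoint order with a graded set of neighbours attains this rate. With the $m$ nearest neighbours the best rate is $Nm^{-2-2H}$, attained again by the midpoint order. The output thus becomes indistinguishable from fractional Brownian motion at $m\asymp N^{1/(3+4H)}$ and $m\asymp N^{1/(2+2H)}$ respectively. We also compute the Detrending Moving Average variance of the classical RMD, which accounts for the deviations reported by Arianos and Carbone.
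\end{abstract}

\maketitle

\section{Introduction}

Methods for measuring long-range correlations are calibrated on artificial fractional Brownian paths, so their apparent accuracy depends on that of the generator. Arianos and Carbone \cite{AC} showed that the Detrending Moving Average (DMA) variance of fractional Brownian motion grows as $C_Hn^{2H}$ with the window $n$. They compared $C_H$ with simulations based on Random Midpoint Displacement (RMD) \cite{FFC,Voss}. The agreement deteriorates away from $H=1/2$, and they left open whether the estimator or the generator is responsible.

It has long been known that RMD is exact only for $H=1/2$ \cite{Mandelbrot}. The usual remedy, due to Norros, Mannersalo and Wang \cite{NMW}, is to condition each midpoint on several nearby values instead of two. Chen, Dong and Ni \cite{CDN} point out that it is unclear what error guarantee this method can achieve. In statistics the same construction, with an arbitrary order of the sites and arbitrary conditioning sets, is called the Vecchia approximation \cite{Vecchia}. For Green functions of elliptic differential operators, Sch\"afer, Katzfuss and Owhadi \cite{SKO} proved that a polylogarithmic number of neighbours suffices. Their theorem does not cover fractional orders. Numerical work indicates that coarse-to-fine orders are good \cite{Guinness} and that some distant neighbours help \cite{SCW}. We know of no result giving the best possible accuracy over all orders and conditioning sets.

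Here that accuracy is found, up to constants, for fractional Brownian motion with every $H\ne1/2$. A power of $N$ neighbours is unavoidable, and we find the power. No order of generation is better than the midpoint order, and the nearest neighbours are never the best ones. The main step is a lower bound valid for an arbitrary order. We then return to the question of Ref.~\cite{AC} and derive the DMA law of the classical RMD.

\section{METHOD}

Let $B$ be fractional Brownian motion on the line, with $B(0)=0$ and $\E[B(x)-B(x')]^2=|x-x'|^{2H}$. Intervals consist of integers unless stated otherwise.

A \emph{generator with $m$ neighbours} sets $y(0)=0$ and visits the sites $1,\dots,N$ in a prescribed order. Let $O_i$ be the set of sites preceding $i$, including $0$. A \emph{stencil} $S_i\subset O_i$ with $1\le |S_i|\le m$ is prescribed too. The value $y(i)$ is drawn from an arbitrary law depending only on $(y(j))_{j\in S_i}$. In a \emph{nearest-neighbour generator}, $S_i$ consists of the $m$ sites of $O_i$ closest to $i$, or of all of them if there are fewer. Ties are broken arbitrarily.

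The error is measured by the relative entropy
\begin{equation}
\D=\int\ln\frac{dP_B}{dP_y}\,dP_B ,
\end{equation}
where $P_B$ and $P_y$ are the laws of $B$ and $y$ on $[1,N]$.

For nonempty $S\subset\Z$, let $\cL(S)$ be the closed span in $L^2$ of the differences $B(x)-B(x')$ with $x,x'\in S$. For $g:\Z\to\mathbb R$ with $\sum|g(z)||z|^H<\infty$, put
\begin{equation}
V(g|S)=\operatorname{dist}^2\Big(\sum_z g(z)[B(z)-B(o)],\ \cL(S)\Big).
\end{equation}
This does not depend on the choice of $o\in S$. We write $V(i|S)$ when $g$ is the indicator of $i$. For $S\subset O$ and $i\notin O$, set
\[
\Delta(i;S,O)=\tfrac12\ln\frac{V(i|S)}{V(i|O)} .
\]
For a given stencil, the rule with the least relative entropy is the true conditional law. The chain rule therefore gives, for every generator,
\begin{equation}\label{chain}
\D\ \ge\ \sum_i\Delta(i;S_i\cup\{0\},O_i).
\end{equation}

The \emph{kriging rule} takes the best linear predictor of $B(i)$ from $S_i$ whose weights sum to one. It applies these weights to $y$ and adds an independent centred Gaussian variable of variance $V(i|S_i)$. For this rule
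\begin{equation}\label{chain2}
\D=\sum_i\Delta(i;S_i,O_i).
\end{equation}

When $N$ is a power of two, the \emph{midpoint order} visits $N$ first, with stencil $\{0\}$. Then, for $h=N/2,N/4,\dots,1$, it visits the odd multiples of $h$ from left to right. We consider two generators with this order and the kriging rule.
\begin{itemize}
\item RMD$_m$ uses the $m$ nearest neighbours, in the manner of Ref.~\cite{NMW}. The classical algorithm is RMD$_2$. It averages $y(i-h)$ and $y(i+h)$ and adds a displacement of variance $(1-4^{H-1})h^{2H}$.
\item \emph{Graded} RMD$_m$ puts $r=\lfloor m/4\rfloor$ and uses all the earlier sites within distance $rh$ of $i$. It also uses a multiple of $2h$ in $[0,N]$ closest to each of the points
\begin{equation}\label{graded}
i\pm h\,r^2/j,\qquad j=1,\dots,r .
\end{equation}
\end{itemize}

\section{DERIVATION OF THE SCALING RELATIONSHIPS}

In this section $0<H<1$ and $H\neq1/2$. The positive constants $c$, $C$ and $N_0$ depend only on $H$, and $c$, $C$ may change from line to line.

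\begin{theorem}\label{main}
(i) Let $N\ge N_0$ and $1\le m\le\sqrt N$. Whatever the order and the rule,
\begin{subequations}
\begin{align}
\D&\ge cNm^{-3-4H}&&\text{for every generator with $m$ neighbours,}\label{lowA}\\
\D&\ge cNm^{-2-2H}&&\text{for every nearest-neighbour generator.}\label{lowB}
\end{align}
\end{subequations}
(ii) Let $N$ be a power of two and $m\ge4$. Then
\begin{subequations}
\begin{align}
\D&\le C\big(Nm^{-3-4H}+m^{-H/2}\ln N\big)&&\text{for graded RMD}_m,\label{upA}\\
\D&\le C\big(Nm^{-2-2H}+m^{-H/2}\ln N\big)&&\text{for RMD}_m.\label{upB}
\end{align}
\end{subequations}
\end{theorem}

Let $\gamma$ be $3+4H$ or $2+2H$, as appropriate. If $m\le N^{1/\gamma}$, the term $m^{-H/2}\ln N$ is at most $CNm^{-\gamma}$, so the upper and lower bounds match. If $m\ge N^{1/\gamma}$, that term tends to zero as $N\to\infty$.

\begin{corollary}\label{cor}
Let $N\to\infty$ along powers of two, with $m=m(N)$, and let $d_{TV}$ be the total variation distance between $P_B$ and $P_y$.

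(a) If $m/N^{1/(3+4H)}\to\infty$, then $d_{TV}\to0$ for graded RMD$_m$. If this ratio tends to $0$, then $d_{TV}\to1$ for all generators with $m$ neighbours and centred Gaussian output.

(b) If $m/N^{1/(2+2H)}\to\infty$, then $d_{TV}\to0$ for RMD$_m$. If this ratio tends to $0$, then $d_{TV}\to1$ for all nearest-neighbour generators with centred Gaussian output.
\end{corollary}

\step{Proof of the corollary.} Convergence to $0$ follows from Pinsker's inequality. For the converse we may assume that $P_y$ is nondegenerate. Let $\mu_k$ be the eigenvalues of the covariance of $B$ relative to that of $y$. Then $\D=\frac12\sum(\mu_k-1-\ln\mu_k)$, and $1-d_{TV}$ is at most the Hellinger affinity $\prod[2\sqrt{\mu_k}/(1+\mu_k)]^{1/2}$. If this product is bounded below, the $\mu_k$ stay in a compact subset of $(0,\infty)$ and $\sum(\mu_k-1)^2$ is bounded. Then $\D$ is bounded, contrary to Theorem~\ref{main}(i). \done

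\medskip
We first collect some tools, and then prove the two parts of the theorem in turn.

\subsection{The inverse covariance and two lemmas}

Put $s=H+\frac12$ and $p=2+2H$. The two exponents in the theorem are $2p-1$ and $p$. Write $\langle g,v\rangle=\sum_z g(z)v(z)$. If $g$ has zero sum, then
\begin{equation}\label{spec}
\E\langle g,B\rangle^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat g(\lambda)|^2f(\lambda)\,d\lambda,\qquad
f(\lambda)=c_H\sum_{k\in\Z}|\lambda+2\pi k|^{-2s},
\end{equation}
with $c_H>0$. Let $Q(k)$ be the Fourier coefficients of $q=1/f$, and let $Q$ also denote convolution with them.

We have $q\asymp|\lambda|^{2s}$, and $q$ is smooth away from $0$. Near $0$, the $j$-th derivative of $q-|\lambda|^{2s}/c_H$ is $O(|\lambda|^{4s-j})$. By dyadic splitting and integration by parts, this remainder contributes $O(|k|^{-1-4s})$ to $Q(k)$. The Fourier transform of $|\lambda|^{2s}$ is a nonzero multiple of $\sin(\pi s)|k|^{-1-2s}$. Since $2s>1$,
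\begin{equation}\label{Q}
Q(k)=a|k|^{-p}+O(|k|^{-p-1}),\qquad a\ne0 .
\end{equation}
It is for $a\neq0$ that $H\neq1/2$ is needed.

Set $\|v\|_Q^2=\langle v,Qv\rangle$. As $q$ is bounded,
\begin{equation}\label{bdd}
\|Qv\|_2\le C\|v\|_Q,\qquad \|v\|_Q\le C\|v\|_2 .
\end{equation}
If $v(z)=O(|z|^{-p})$, then $Qv$ has the same decay and zero sum. By Eq.~(\ref{spec}), the variable $\eta_v=\langle Qv,B\rangle$ satisfies
\begin{equation}\label{eta}
\E\,\eta_v[B(x)-B(x')]=v(x)-v(x'),\qquad \E\,\eta_v^2=\|v\|_Q^2 .
\end{equation}
For $Y$ in the Gaussian space of $B$ and $o\in S$, write $v_Y(z)=\E\,Y[B(z)-B(o)]$. Hilbert space duality gives
\begin{equation}\label{dual}
V(g|S)=\sup_{Y\perp\cL(S)}\frac{\langle g,v_Y\rangle^2}{\E Y^2}\ \ge\ \frac{\langle g,v\rangle^2}{\|v\|_Q^2}
\end{equation}
for every finitely supported $v\ne0$ that vanishes on $S$. The inequality is the case $Y=\eta_v$.

The \emph{gaps} of $S$ are the maximal intervals $G$ of $\Z\setminus S$. With $\delta(z)=\operatorname{dist}(z,S)$, define
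\[
[g]_S^2=\sum_G\Big(\sum_{z\in G}|g(z)|\,\delta(z)^H\Big)^2 .
\]

\begin{lemma}\label{gap}
For every nonempty $S$, we have $V(g|S)\le C[g]_S^2$.
\end{lemma}

\step{Proof.} Take $Y\perp\cL(S)$ with $\E Y^2=1$, and regard $v=v_Y$ as a function on $\mathbb R$. It vanishes on $S$. The spectral representation of $B$ gives
\[
v(x)=\int_{\mathbb R}(e^{ix\xi}-e^{io\xi})|\xi|^{-s}\phi(\xi)\,d\xi,\qquad \|\phi\|_{L^2}\le C .
\]
By Plancherel's theorem, the integral
\[
\iint\frac{|v(x)-v(x')|^2}{|x-x'|^{2s+1}}\,dx\,dx'\quad(s<1),\qquad
\iint\frac{|v'(x)-v'(x')|^2}{|x-x'|^{2s-1}}\,dx\,dx'\quad(s>1)
\]
is at most $C$. For a bounded gap $G$, let $\mathcal E_G$ be the part of this integral in which $x$ and $x'$ both lie between the two sites of $S$ bordering $G$. Then $\sum_G\mathcal E_G\le C$.

The function $v$ vanishes at both of these sites. The fractional Poincar\'e inequality and the embedding of the Sobolev space of order $s$ in the H\"older space of order $H$ \cite{DPV} give
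\[
|v(z)|\le C\mathcal E_G^{1/2}\delta(z)^H,\qquad z\in G .
\]
By scaling, the constant does not depend on the length of $G$. There are at most two unbounded gaps, and on them $|v(z)|\le\delta(z)^H$ by the definition of $v$. The Cauchy--Schwarz inequality over the gaps and Eq.~(\ref{dual}) finish the proof. \done

\medskip
For an interval $I=[x+1,x+L]$, define $b_I(z)=L^H\sin^2\frac{\pi(z-x)}{L+1}$ on $I$ and $b_I=0$ elsewhere. Then $\|b_I\|_1\asymp L^{1+H}$.

\begin{lemma}\label{bump}
For any finite family of disjoint intervals, $\|\sum_I c_Ib_I\|_Q^2\le C\sum_I c_I^2$.
\end{lemma}

\step{Proof.} Let $v_j$ be the part of the sum with $2^j\le|I|<2^{j+1}$, and let $t_j^2$ be the corresponding part of $\sum c_I^2$. The $\ell^2$ norms of $v_j$ and of its second difference are at most $C2^{sj}t_j$ and $C2^{(s-2)j}t_j$. H\"older's inequality then gives
\[
\int_{-\pi}^\pi|\lambda|^{2\sigma}|\hat v_j|^2d\lambda\le C2^{2(s-\sigma)j}t_j^2,\qquad 0\le\sigma\le2 .
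\]
For $j\ge k$, use $\sigma=s+\frac12$ for $v_j$ and $\sigma=s-\frac12$ for $v_k$. This yields $|\langle v_j,Qv_k\rangle|\le C2^{-(j-k)/2}t_jt_k$. Now sum over $j$ and $k$. \done

\subsection{The lower bounds}

For an arbitrary order, the set of generated sites can have gaps of all sizes. We stop the generator when one window is almost full while a nearby window is not. The exact predictors of the later sites then have weights in the first window that are not too small and are evenly spread. A stencil with $m$ sites must miss most of this weight.

\step{Step 1: innovations.} Let $e_i$ be the residual of $B(i)$ after projection on $\cL(O_i)$, normalized to unit variance. The $e_i$ are orthonormal. Write $e_i=\langle\ell_i,B\rangle$, where $\ell_i$ has zero sum and is supported on $O_i\cup\{i\}$. The function $u_i(z)=\E\,e_iB(z)$, $z\in\Z$, vanishes on $O_i$ and satisfies $|u_i(z)|\le|z|^H$. From Eq.~(\ref{eta}) and $\langle\ell_i,u_i\rangle=1$,
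\begin{equation}\label{ul}
Qu_i=\ell_i,\qquad u_i(z)\ell_i(z)=\mathbf 1_{z=i}.
\end{equation}

Put $S_i'=S_i\cup\{0,i\}$ and $\Delta_i=\Delta(i;S_i\cup\{0\},O_i)$. The squared distance from $e_i$ to $\cL(S_i')$ is $1-e^{-2\Delta_i}\le2\Delta_i$. If $v$ has finite support and vanishes on $S_i'$, then $\eta_v\perp\cL(S_i')$, and hence
\begin{equation}\label{test}
\langle\ell_i,v\rangle^2\le2\Delta_i\|v\|_Q^2 .
\end{equation}
Taking for $v$ the part of $\ell_i$ outside $S_i'$ and using (\ref{bdd}),
\begin{equation}\label{omit}
\sum_{z\notin S_i'}\ell_i(z)^2\le C\Delta_i .
\end{equation}

\step{Step 2: the stopping stage.} Let $\varepsilon>0$ be small and $R=\lceil m/\varepsilon\rceil$. The constants $c$ and $C$ below do not depend on $\varepsilon$. At the end $\varepsilon$ is fixed in terms of $H$, and $N_0$ is chosen after it.

A \emph{window} is an interval $[x-R,x+R]$. Place in $[N/4,3N/4]$ at least $cN/R$ disjoint pairs of windows, the two centres in a pair being $5R$ apart. Steps 2--5 concern one pair.

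When the set of generated sites is $O$, the \emph{load} of a window $W$ is $T(W)=[\mathbf 1_W]_O^2$. If $\delta>R$ somewhere in $W$, then $T(W)\ge R^2$. Both loads therefore exceed $\varepsilon R$ at the start, and both vanish at the end.

The two loads cannot first fall to $\varepsilon R$ or below at the same stage. Indeed, a new site is at distance more than $R$ from one of the windows. Either it leaves the load of that window unchanged, or it leaves $\delta>R$ somewhere in that window. So there is a stage $O$ at which the two windows, suitably named, satisfy
\begin{equation}\label{stop}
T(W)\le\varepsilon R<T(W').
\end{equation}
From now on $\delta$ and the gaps refer to this $O$.

By (\ref{stop}), $\sum_{z\in W}\delta(z)^{2H}\le\varepsilon R$, and in particular $|W\setminus O|\le\varepsilon R$. If $v$ is supported on $W\setminus O$, then Eq.~(\ref{dual}) and Lemma~\ref{gap} with $g=\operatorname{sign}v$ give
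\begin{equation}\label{poinc}
\|v\|_2^2\le\|v\|_1^2\le C\varepsilon R\,\|v\|_Q^2 .
\end{equation}
Let $x_0$ be the centre of $W$, and put $\omega(z)=(R+|z-x_0|)^{-p}$. All terms will be compared with
\begin{equation}\label{Phi}
\Phi=[\omega]_O^2\ \ge\ cR^{-2p}\,T(W')\ \ge\ c\,\varepsilon R^{1-2p}.
\end{equation}

Call a site $i\in[1,N]\setminus O$ \emph{late}. The late $e_i$ form an orthonormal basis of $\cL([0,N])\ominus\cL(O)$. Hence
\begin{equation}\label{bessel}
\sum_{i\ \rm late}\langle u_i,g\rangle^2=V(g|O)-V(g|[0,N])\le C[g]_O^2 .
\end{equation}
In particular $\sum_{\rm late}u_i(z)^2\le\delta(z)^{2H}$.

\step{Step 3: cutoffs.} Let $K=\lceil8/H\rceil$, and define the radii
\[
\rho_{-1}=\frac R8,\qquad \rho_j=R\Big(\frac14+\frac j{8K+4}\Big),\quad 0\le j\le2K+1 .
\]
The largest is $R/2$. For $0\le k\le K$, let $\chi_k(z)$ equal $1$ for $|z-x_0|\le\rho_{2k}$, equal $0$ for $|z-x_0|\ge\rho_{2k+1}$, and be linear in between. For any such cutoff $\chi$, put
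\[
\Gamma_\chi(u,v)=-\frac12\sum_{x,x'}Q(x-x')\,[\chi(x)-\chi(x')]^2\,u(x)v(x').
\]
Expanding the square and using (\ref{ul}) gives
\begin{equation}\label{ims}
\|\chi u_i\|_Q^2=\chi(i)^2+\Gamma_\chi(u_i,u_i).
\end{equation}
This is a form of the IMS localization formula \cite{CFKS}.

By (\ref{Q}),
\[
\sum_k|Q(k)|\,|k|^H\min(1,k^2/R^2)\le CR^{-1-H}.
\]
Schur's test and (\ref{poinc}) therefore give
\begin{equation}\label{gam1}
|\Gamma_\chi(v,v)|\le CR^{-H}\|v\|_Q^2\qquad\text{for $v$ supported on $W\setminus O$.}
\end{equation}
For $x\ne x'$ we also have
\[
\sum_{\rm late}|u_i(x)u_i(x')|\le\delta(x)^H\delta(x')^H\le2\,\delta(x)^{2H}|x-x'|^H .
\]
In each nonzero term of $\Gamma_\chi$, one of the two sites lies in $W$. Thus
\begin{equation}\label{gam2}
\sum_{\rm late}|\Gamma_\chi(u_i,u_i)|\le CR^{-1-H}\sum_{x\in W}\delta(x)^{2H}\le CR^{-H}.
\end{equation}

For late $i$, consider $Y=\eta_{\chi u_i}-\chi(i)e_i$. It is orthogonal to $\cL(O)$ and has $v_Y=(\chi-\chi(i))u_i$. By (\ref{ul}) and (\ref{ims}), its variance is $\Gamma_\chi(u_i,u_i)$. Equations (\ref{dual}) and (\ref{gam2}) and Lemma~\ref{gap} now give
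\begin{equation}\label{diag}
\sum_{\rm late}\big\langle(\chi-\chi(i))u_i,\,g\big\rangle^2\le CR^{-H}[g]_O^2 .
\end{equation}

\step{Step 4: the weights are spread out.} Put
\[
F_i^k=Q\big((1-\chi_k)u_i\big),\qquad J_k=\{x:|x-x_0|\le\rho_{2k-1}\},\qquad J=J_0 .
\]
We call $J$ the \emph{core}. We have $F_i^k(x)=\langle u_i,g_x\rangle$ with $g_x(z)=(1-\chi_k(z))Q(x-z)$. For $x\in J_k$, Eq.~(\ref{Q}) gives $|g_x|\le C\omega$ and $|g_{x+1}-g_x|\le C\omega/R$. Any function $F$ satisfies
\[
\max_{J_k}F^2\le2F(x_0)^2+2R\sum_{x\in J_k}[F(x+1)-F(x)]^2 .
\]
Applying (\ref{bessel}) to each term on the right,
\begin{equation}\label{sup}
\sum_{\rm late}\max_{J_k}|F_i^k|^2\le C\Phi .
\end{equation}

Call a late site $i$ \emph{distant} if $\chi_K(i)<1$. For such a site, $\chi_k(i)=0$ whenever $k<K$. Split $u_i=\chi_{k+1}u_i+(1-\chi_{k+1})u_i$ on the right of (\ref{ims}). The second part vanishes on the support of $\chi_k$, so
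\[
\|\chi_ku_i\|_Q^2=\Gamma_{\chi_k}(\chi_{k+1}u_i,\chi_{k+1}u_i)-\langle\chi_k^2u_i,F_i^{k+1}\rangle .
\]
Bound the first term by (\ref{gam1}). By (\ref{poinc}), the absolute value of the second is at most
\[
\tfrac12\|\chi_ku_i\|_Q^2+C\varepsilon R\max_{J_{k+1}}|F_i^{k+1}|^2 .
\]
With $E_k=\sum_{\rm distant}\|\chi_ku_i\|_Q^2$, Eq.~(\ref{sup}) gives
\[
E_k\le CR^{-H}E_{k+1}+C\varepsilon R\Phi,\qquad 0\le k\le K-2 .
\]
Also $E_{K-1}\le CR^{-H}$, by (\ref{ims}) and (\ref{gam2}). Iteration yields $E_0\le CR^{-8}+C\varepsilon R\Phi$.

Since $\varepsilon\ge1/R$ and $2p<8$, Eq.~(\ref{Phi}) gives $\varepsilon R\Phi\ge cR^{-8}$. Hence $E_0\le C\varepsilon R\Phi$. Finally $\ell_i-F_i^0=Q(\chi_0u_i)$, so by (\ref{bdd})
\begin{equation}\label{close}
\sum_{\rm distant}\|\ell_i-F_i^0\|_2^2\le C\varepsilon R\Phi .
\end{equation}

\step{Step 5: the weights are not small.} Let $b=b_J/\|b_J\|_1$, so that $\|b\|_2^2\le C/R$. Put
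\[
g=(1-\chi_0)\,Qb,\qquad g^*=(1-\chi_K)\,g .
\]
Then $\langle F_i^0,b\rangle=\langle u_i,g\rangle$ and $|g|\le C\omega$. Since $R\ge1/\varepsilon$ is large and $a\ne0$ in (\ref{Q}), the function $g^*$ has constant sign, and $|g^*|\ge c\omega$ for $|z-x_0|>R/2$.

We claim that $V(g^*|O)\ge c\Phi$. Call a gap \emph{inner} if it meets $\{|z-x_0|\le R/2\}$, and \emph{outer} otherwise. The inner gaps lie in $W$, because $|W\setminus O|\le\varepsilon R$. They contribute at most $R^{-2p}T(W)$ to $\Phi$, while the outer gaps contribute at least $cR^{-2p}T(W')$. By (\ref{stop}), the outer gaps contribute at least $c\Phi$.

Let $G$ be an outer gap at distance $L>R/2$ from $x_0$. Let $I$ consist of the $\min(|G|,L)$ sites of $G$ nearest to $x_0$. Then
\[
\sum_{z\in G}\omega(z)\delta(z)^H\le CL^{-p}|I|^{1+H}\le C|\langle g^*,b_I\rangle| .
\]
When $|G|>L$, the first inequality uses $\sum_{k\ge1}(L+k)^{-p}k^H\le CL^{1+H-p}$. There are finitely many gaps. Insert $v=\sum_I\langle g^*,b_I\rangle b_I$ in (\ref{dual}) and apply Lemma~\ref{bump}. This gives
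\[
V(g^*|O)\ge c\sum_I\langle g^*,b_I\rangle^2\ge c\Phi,
\]
as claimed.

Lemma~\ref{gap} also gives $V(g^*|[0,N])\le CN^{-p}$. Since $R\le2\sqrt N/\varepsilon$, Eq.~(\ref{Phi}) gives $\Phi\ge c\,\varepsilon^{2p}N^{1/2-p}$, which is much larger for $N\ge N_0$. By (\ref{bessel}), therefore, $\sum_{\rm late}\langle u_i,g^*\rangle^2\ge c\Phi$. Now
\[
\langle u_i,g^*\rangle=(1-\chi_K(i))\,\langle F_i^0,b\rangle-\big\langle(\chi_K-\chi_K(i))u_i,\,g\big\rangle .
\]
The first term vanishes unless $i$ is distant. By (\ref{diag}), the squares of the second terms sum to at most $C\varepsilon^H\Phi$. By (\ref{close}), $\sum_{\rm distant}\langle\ell_i-F_i^0,b\rangle^2\le C\varepsilon\Phi$. For small $\varepsilon$ we conclude that
\begin{equation}\label{key}
\sum_{\rm distant}\langle\ell_i,b\rangle^2\ge c\Phi .
\end{equation}

\step{Step 6: summing over the pairs.} Equation (\ref{key}) and the Cauchy--Schwarz inequality give
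\[
\sum_{\rm distant}\ \sum_{z\in J}\ell_i(z)^2\ge cR\Phi .
\]
On the other hand, (\ref{sup}) and (\ref{close}) give
\[
\sum_{\rm distant}\ \sum_{z\in J\cap S_i'}\ell_i(z)^2\le Cm\Phi+C\varepsilon R\Phi\le C\varepsilon R\Phi .
\]
Fix $\varepsilon$ small enough for the preceding steps, and so that the second bound is at most half the first. The weights in $J\setminus S_i'$ then have total square at least $cR\Phi\ge c\,\varepsilon R^{2-2p}$. The cores of the $cN/R$ pairs are disjoint, so (\ref{omit}) and (\ref{chain}) yield $\D\ge c\,\varepsilon NR^{1-2p}$. This is (\ref{lowA}).

Now consider a nearest-neighbour generator. Between a distant site $i$ and the core $J$ lie at least $R/8-1-\varepsilon R$ sites of $O$. For small $\varepsilon$ this exceeds $m$, so $S_i'$ does not meet $J$. For each $i$, apply (\ref{test}) to $v=\sum_J\langle\ell_i,b_J\rangle b_J$, the sum running over the cores for which $i$ is distant. Lemma~\ref{bump} gives
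\[
\sum_J\langle\ell_i,b_J\rangle^2\le C\Delta_i .
\]
Sum over $i$ and use (\ref{key}), (\ref{Phi}) and $\|b_J\|_1^2\asymp R^p$. The result is
\[
\D\ge c\,\frac NR\,R^p\,\varepsilon R^{1-2p}=c\,\varepsilon NR^{-p},
\]
which is (\ref{lowB}). \done

\subsection{The upper bounds}

Two published results are used.
\begin{itemize}
\item \emph{Decay of inverses} \cite{Jaffard,GK}. Let a symmetric matrix indexed by a subset of $\Z$ be bounded below by $c_1>0$ as an operator. Let its entries be bounded by $C_1(1+|x-x'|)^{-p}$, with $p>1$. Then its inverse obeys a bound of the same form, with a constant depending only on $c_1$, $C_1$ and $p$.
\item \emph{Prediction from a finite past} \cite{IS}. Let a stationary sequence have spectral density $|1-e^{i\lambda}|^{\alpha}f_1(\lambda)$, with $\alpha>-1$ and $f_1$ positive and Lipschitz on the circle. Then the one-step prediction variance from $k$ past values exceeds its positive limit by $O(1/k)$.
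\end{itemize}
By (\ref{spec}), the second result applies to the increments of $B$, with $\alpha=1-2H$.

\step{Step 1: a bound for one site.} Let $A\supset2\Z$ and $i\in U=\Z\setminus A$. If $v$ is supported on the odd sites, then $|\hat v|$ has period $\pi$. Since $q(\lambda)+q(\lambda+\pi)\ge c$, the restriction $Q_U$ of $Q$ to $U$ is bounded below uniformly in $A$.

Let $v=Q_U^{-1}\mathbf 1_{\{i\}}$, extended by zero. Then $v(i)\asymp1$ and $|v(z)|\le C(1+|z-i|)^{-p}$. Put $w=-Qv$ on $A$ and $w=0$ on $U$. We obtain
\[
\eta_v=B(i)-\langle w,B\rangle,\qquad \sum_z w(z)=1,\qquad |w(z)|\le C(1+|z-i|)^{-p}.
\]
By (\ref{eta}), $\eta_v$ is orthogonal to $\cL(A)$ and has variance $v(i)$. So $V(i|S)=v(i)+V(w|S)$ for every nonempty $S\subset A$. Lemma~\ref{gap} gives
\begin{equation}\label{site}
\Delta(i;S,O)\le C[w]_S^2,\qquad S\subset O\subset A .
\end{equation}
In particular, if $S$ contains every site of $A$ within distance $\rho\ge1$ of $i$, then
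\begin{equation}\label{near}
\Delta(i;S,O)\le C\Big(\sum_{k>\rho}k^{H-p}\Big)^2\le C\rho^{-p}.
\end{equation}

\step{Step 2: the bulk.} Fix a level $h$ of the midpoint order. By self-similarity we may rescale so that $h=1$ and the sites lie in $[0,M]$, where $M=N/h$. For odd $i$, take $A=O_i\cup2\Z$ and write $d=\min(i,M-i)$. Both stencils contain all the earlier sites within distance $r=\lfloor m/4\rfloor$ of $i$. For RMD$_m$, Eq.~(\ref{near}) gives
\begin{equation}\label{bulkB}
\Delta(i;S_i,O_i)\le C(r^{-p}+d^{-p}).
\end{equation}

For the graded stencil we use (\ref{site}). The function $w$ vanishes at the sites of $[0,M]\setminus S_i$ within distance $r$ of $i$. A gap that precedes the $j$-th point of (\ref{graded}), counting outwards from $i$, lies at distance at least $cr^2/j$ and has $O(r^2/j^2)$ sites. Its contribution to $[w]_{S_i}^2$ is at most
\[
C\big[(r^2/j)^{-p}\,(r^2/j^2)^{1+H}\big]^2=Cr^{-2p}.
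\]
There are at most $2r$ such gaps, and moving a point to an end of $[0,M]$ only shortens them. The two unbounded gaps contribute at most $C(r^{-2p}+d^{-p})$. Hence
\begin{equation}\label{bulkA}
\Delta(i;S_i,O_i)\le C(r^{1-2p}+d^{-p}).
\end{equation}

Put $t=\lfloor r^{1/4}\rfloor$. By (\ref{bulkB}) and (\ref{bulkA}), the sites with $d>t$ contribute at most $C(Mr^{-\gamma}+t^{1-p})$ to (\ref{chain2}).

\step{Step 3: the ends.} For disjoint sets of sites $X,Y,Z$ and $o\in Z$, let $I(X;Y|Z)$ be the conditional mutual information of the values of $B-B(o)$ on these sets. Thus $\Delta(i;S,O)=I(\{i\};O\setminus S\,|\,S)$.

Suppose that $X,Z,Y$ are consecutive intervals of $\Z$, or of $2\Z$, in this order or its reverse. Add the sites of $X$ one at a time, starting next to $Z$. The chain rule and the prediction estimate give
\begin{equation}\label{info}
I(X;Y|Z)\le C|X|/|Z| .
\end{equation}

Let $i\ge M-t$, and take $Y=[0,i-r-1]$ and $Z=[i-r,i-1]$. The stencil contains $O_i\setminus Y$, so there is no error if $Y$ is empty. Otherwise
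\[
\Delta(i;S_i,O_i)\le I(\{i\};Y|O_i\setminus Y)\le I([i,M];Y|Z)\le Ct/r .
\]

Let $i\le t$. Take for $X$, $Z$ and $Y$ the even sites of $[-t,-1]$, $[0,i+r]$ and $[i+r+1,M]$. Let $X'$ be the odd sites of $[1,i]$. Again the stencil contains $O_i\setminus Y$, and we may assume that $Y$ is nonempty. Then
\[
\Delta(i;S_i,O_i)\le I(X';Y|Z)\le I(X;Y|Z)+I(X';Y|Z\cup X).
\]
The first term is at most $Ct/r$ by (\ref{info}). Expand the second by the chain rule over the sites of $X'$. Each resulting term is at most $Ct^{-p}$ by (\ref{near}), where $A$ is the union of $2\Z$ and the conditioning set, and $\rho=t$. Hence
\[
\Delta(i;S_i,O_i)\le C(t/r+t^{1-p}).
\]

The sites with $d\le t$ therefore contribute at most $C(t^2/r+t^{-2H})\le Cr^{-H/2}$. The whole level contributes at most $C(Mm^{-\gamma}+m^{-H/2})$. There are $\log_2N$ levels, and their lengths $M$ sum to less than $2N$. This proves (\ref{upA}) and (\ref{upB}). \done

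\section{RESULTS AND DISCUSSION}

By Corollary~\ref{cor}, a long path of the classical RMD can be told apart from fractional Brownian motion for every $H\ne1/2$. We now compute the effect of this difference on the DMA.

Let $\sigma^2_{DMA}$ be the average over $i$ of $[y(i)-\tilde y_n(i)]^2$. Here $\tilde y_n(i)$ is the mean of the $n+1$ values $y(i-k)$ with $-\theta n\le k\le(1-\theta)n$, where $0\le\theta\le1$ and $\theta n$ is an integer. For fractional Brownian motion, $\E\sigma^2_{DMA}\sim\mathcal C(2H,\theta)\,n^{2H}$ \cite{AC}, where
\begin{equation}\label{CH}
\mathcal C(z,\theta)=\frac{(1-\theta)^{z+1}+\theta^{z+1}}{z+1}-\frac1{(z+1)(z+2)} .
\end{equation}

\begin{proposition}
Let $H\ne1/2$, $\beta=1-4^{H-1}$ and $z_l=2H+2\pi\mathrm i\,l/\ln2$. For the classical RMD,
\begin{equation}\label{rmd}
\lim_{N\to\infty}\E\sigma^2_{DMA}=\sum_{l\in\Z}a_l\,\mathcal C(z_l,\theta)\,n^{z_l}-\kappa+O(n^{2H-1}),
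\end{equation}
with
\[
a_l=\frac{4\beta\,(2^{1-2H}-1)}{z_l(1-z_l)(2-z_l)(3-z_l)\ln2},\qquad
\kappa=\frac{\beta}{3(4^H-1)}-\frac16 .
\]
\end{proposition}

\step{Proof.} Let $\Lambda(x)=\max(1-|x|,0)$. The path is a linear function plus a sum of tents $\Lambda((\cdot-i)/h)$. There is one tent of level $h$ per length $2h$, and the amplitudes are independent with variance $\beta h^{2H}$. Put
\[
D_0(x)=\int[\Lambda(u+x)-\Lambda(u)]^2du,\qquad D_1(x)=\int[\Lambda'(u+x)-\Lambda'(u)]^2du .
\]
The function $D_0$ equals $2x^2-x^3$ for $0\le x\le1$, equals $\frac43-\frac13(2-x)^3$ for $1\le x\le2$, and equals $\frac43$ beyond. The function $D_1$ is bounded and equals $4$ for $x\ge2$.

A compactly supported piecewise linear function $\varphi$ with integer knots satisfies $\sum_i\varphi(i)^2=\int\varphi^2+\frac16\int\varphi'^2$. For an integer $\tau\ge1$, the average over $i$ of $\E[y(i+\tau)-y(i)]^2$ therefore tends to
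\[
\Psi(\tau)=\beta\sum_{h=1,2,4,\dots}h^{2H}\Big[\frac{D_0(\tau/h)}2+\frac{D_1(\tau/h)}{12h^2}\Big].
\]
The limit is justified by dominated convergence, since level $h$ contributes at most $\tau^2h^{2H-2}$ and the linear part contributes $\tau^2N^{2H-2}$.

The $D_1$ terms sum to $\frac13+O(\tau^{2H-2})$. Extending the sum of the $D_0$ terms to $h=\frac12,\frac14,\dots$ adds $\frac23\beta/(4^H-1)$. Hence
\[
\Psi(\tau)=\Psi_0(\tau)-2\kappa+O(\tau^{2H-2}),\qquad \Psi_0(\tau)=\frac\beta2\sum_{h\in2^{\Z}}h^{2H}D_0(\tau/h).
\]
The function $\tau^{-2H}\Psi_0(\tau)$ is periodic in $\log_2\tau$. Integration by parts gives, for $0<\operatorname{Re}z<2$,
\[
\int_0^\infty D_0(x)\,x^{-z-1}dx=\frac{8\,(2^{1-z}-1)}{z(1-z)(2-z)(3-z)} .
\]
The Fourier series of the periodic function thus reads $\Psi_0(\tau)=\sum_la_l\tau^{z_l}$, and it converges absolutely.

With $\Psi(0)=0$, the limit of $\E\sigma^2_{DMA}$ is
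\[
\frac1{n+1}\sum_k\Psi(|k|)-\frac1{2(n+1)^2}\sum_{k,k'}\Psi(|k-k'|),
\]
where $k$ and $k'$ range over the window. Since $\Psi_0$ is monotone, its sums can be replaced by integrals with error $O(n^{2H-1})$. These integrals map $\tau^z$ to $\mathcal C(z,\theta)n^z$. The constant $-2\kappa$ contributes $-\kappa+O(1/n)$, and the remainder contributes $O(n^{2H-1})$. \done

\medskip
The classical RMD thus has the right exponent, but its DMA constant is multiplied by $a_0$ and modulated log-periodically. The factor $a_0$ equals $3.78$ at $H=0.1$ and diverges as $H\to0$.

Table~\ref{tab} compares Eq.~(\ref{rmd}) with the fitted lines for $\theta=1/2$ in Table I of Ref.~\cite{AC}. We read these lines as decimal logarithms of $\sigma_{DMA}$ for paths with $N=2^{23}$ and unit terminal variance. This reading gives the ratio $1.00$ at $H=1/2$, where RMD is exact. No parameter is adjusted.

Equation (\ref{rmd}) also predicts the local slope $0.138$ at $H=0.1$ and $n=10^3$, against the reported slope $0.1415$. The deviations in these data are therefore accounted for by the generator.

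\begin{table}[h]
\caption{\label{tab} Ratio of $\sigma^2_{DMA}$ to the fractional Brownian prediction, for $\theta=1/2$ and $n=10^3$. The last row keeps the term $l=0$ and the constant $\kappa$.}
\begin{ruledtabular}
\begin{tabular}{lccccccccc}
$H$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5 & 0.6 & 0.7 & 0.8 & 0.9\\ \hline
Fits of Ref.~\cite{AC} & 2.56 & 1.79 & 1.38 & 1.13 & 1.00 & 0.93 & 0.90 & 0.89 & 0.92\\
Eq.~(\ref{rmd}) & 2.74 & 1.86 & 1.40 & 1.14 & 1.00 & 0.92 & 0.88 & 0.88 & 0.92\\
\end{tabular}
\end{ruledtabular}
\end{table}

We close by comparing Theorem~\ref{main} with earlier results on sequential generators.

The natural alternative to the midpoint order is the time order with the last $m$ values as stencil. For it, the estimate of Ref.~\cite{IS} gives $\D\le CN/m$. The midpoint order gives $Nm^{-2-2H}$ at the same cost, and grading the stencil gives $Nm^{-3-4H}$. The theorem shows that no further change of order, stencil or rule improves the exponent. For this process it turns the numerical observations of Refs.~\cite{Guinness,SCW} into sharp statements.

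The diminishing influence of distant observations is the screening effect of kriging \cite{Stein}. For the differential operators of Ref.~\cite{SKO} it is exponentially strong. Equation (\ref{lowA}) shows that their polylogarithmic bound cannot extend to fractional Brownian motion with any $H\ne1/2$, under any order or sparsity pattern. The obstruction is the power-law tail (\ref{Q}) of the inverse covariance.

The lower bounds concern generators that work with the values of the path alone. They do not apply to methods that use auxiliary variables, such as the exact circulant method \cite{DH}. We have not computed the constants in Theorem~\ref{main}, and the proof is restricted to one dimension.

\section{Conclusions}

For $H\neq1/2$, the least error per site of a sequential generator of fractional Brownian motion with $m$ neighbours is of order $m^{-3-4H}$. With nearest neighbours it is of order $m^{-2-2H}$. Midpoint displacement attains both rates, and they fix the number of neighbours above which no test can detect the approximation from a path of length $N$. For the classical algorithm, the bias of the DMA variance is explicit and agrees with the published simulations.

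\end{document}
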